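# Exact Harmonic Models of Finite Order for Lipschitz Periodic Systems: A Sharp Condition on the Truncation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic modeling turns a periodic system into a time-invariant one with infinitely many states, which must be truncated in practice. This paper answers the following question: how many phasors must be kept for a time-invariant model to be exact? We consider nonlinear control systems of angular frequency $\omega$ that are Lipschitz in the state and the input. Let $\rho$ be the largest rate at which the difference of two trajectories with the same input can rotate. We prove that if $N\omega>\rho$, the state phasors of order at most $N$ satisfy an exact Lipschitz differential equation driven by the input phasors, in transients as well as in steady state. The condition is sharp in the worst case: for $\Omega>0$, all systems with $\rho<\Omega$ have an exact model of order $N$ if and only if $N\omega\ge\Omega$. For two-level inputs with a bounded number of commutations per period, finitely many input phasors suffice as well. Two further results concern globally Lipschitz systems without input. If the system is $C^1$ in the state, no exact model is differentiable at a nondegenerate periodic solution unless the linearization is constant. A possibly discontinuous correction gives a finite-order model whose equilibria are exactly the periodic solutions of the given period, with the same stability properties. The results are applied to a single-phase rectifier bridge.

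**Index Terms.** Sliding Fourier decomposition, dynamic phasors, generalized averaging, truncation order, Sturm–Hurwitz theorem, switched systems, power converters.

## I. Introduction

The analysis and control of power converters rely on time-invariant models in which a periodic regime appears as an equilibrium. State-space averaging [1], generalized averaging [2] and the harmonic state space [3] provide such models. Blin, Riedinger, Daafouz, Grimaud and Feyel [4] gave them a common foundation. They identified the coincidence condition satisfied by the sliding Fourier coefficients, or phasors, of a signal, and proved that a differential system is equivalent to its harmonic model under this condition. The harmonic model has infinitely many states, and the order at which it may be truncated is left as an open question in [4].

Truncation has been studied as an approximation problem. Accuracy results exist for dissipative bilinear systems [5] and pulse-modulated systems [6], and improved averaged models are proposed in [7], [8]. For Linear Time Periodic (LTP) systems, harmonic Lyapunov and Riccati equations can be solved to any accuracy [9], and explicit error bounds are given in [10]. It is also shown in [9] that the truncations of a stable harmonic model can fail to be stable at every order. The variable-frequency model of [11] is exact but has infinitely many states. To our knowledge, no exact phasor model of finite order is known for a general class of periodic systems. The classical exact descriptions are of another kind: the Poincaré map is a discrete-time model, Floquet coordinates are not phasors, and adding a clock to the state turns periodic regimes into cycles.

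The objective of this paper is to show that, for Lipschitz systems, the truncation error can be removed entirely at an explicit order. Above this order, the discarded phasors are functions of the retained ones and of the input phasors. Substituting these functions, instead of zero, closes the equations exactly. No stability or small-ripple assumption is needed, and the order does not depend on the dimension of the system. The phasors of order $0$ and $\pm1$ suffice as soon as the angular frequency exceeds the Lipschitz constant in the state.

The idea that low modes determine high ones goes back to Cesari [12] for periodic solutions, and to determining modes and inertial manifolds [13], [14] for dissipative equations. These methods do not apply directly here. High phasors are not more strongly damped than low ones, and a transient seen through a sliding window has a jump whose position is unknown to a time-invariant model. We use an oscillation argument, which combines the Sturm–Hurwitz theorem with Crofton's formula. See [15] for the history of the former, [16] for a quantitative scalar version, and [17] for the link between the rotation of curves and the zeros of their projections. Yorke's lower bound on periods [18] is an early result in a similar spirit.

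The remaining sections are arranged as follows. Section II introduces the rotation rate and the notion of closure. Section III proves the main inequality and shows that the truncated sliding Fourier decomposition has a Lipschitz inverse on trajectories. Section IV contains the exact model, the necessary and sufficient condition on its order, the obstruction to differentiability and the case of switched systems. Section V treats the stability of globally Lipschitz systems without input. Section VI applies the results to a rectifier bridge.

**Notation:** The transpose of $A$ is $A'$, the identity matrix is $Id_n$, and $x\cdot y$ and $|x|$ are the Euclidean product and norm. We fix $T>0$ and $\omega=2\pi/T$. The circle $\mathbb T=\mathbb R/T\mathbb Z$ carries the measure $d\mu=d\theta/T$, which defines the norms $\|\cdot\|_p$. For $w\in L^1(\mathbb T,\mathbb R^n)$, we write
$$\hat w_k=\int_{\mathbb T} w(\theta)e^{-j\omega k\theta}d\mu,\qquad \Pi_Nw=(\hat w_k)_{|k|\le N}.$$
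The map $\Pi_N$ takes values in the real Euclidean space $E_N=\{(Y_k)_{|k|\le N}:Y_{-k}=\bar Y_k\}$, of dimension $n(2N+1)$. It satisfies $|\Pi_Nw|\le\|w\|_2$ and $|\Pi_Nw|\le\sqrt{2N+1}\,\|w\|_1$. We set $\mathcal N=\mathrm{diag}(j\omega k\,Id_n,\ |k|\le N)$ and regard $\ell^2$ as a real Hilbert space. Trigonometric polynomials are real and $T$-periodic.

## II. Preliminaries on windows, rotation and sign changes

We consider the system
$$\dot x=f(t,x,u),\qquad x\in D\subset\mathbb R^n,\quad u\in D_u\subset\mathbb R^m.\tag{1}$$
The input may be absent. The following assumption holds throughout.

**Assumption 1.** The function $f$ is $T$-periodic and locally integrable in $t$, and on $\mathbb R\times D\times D_u$,
$$|f(t,x,u)-f(t,\tilde x,\tilde u)|\le L|x-\tilde x|+L_u|u-\tilde u|.$$

The sets $D$ and $D_u$ are arbitrary. Bilinear and polynomial systems with bounded periodic coefficients are therefore covered on bounded sets. A *trajectory* is a pair $(x,u)$ with values in $D\times D_u$, where $u\in L^2_{loc}$ and $x$ is a Carathéodory solution of (1).

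**Definition 1.** The *rotation rate* of (1) is
$$\rho=\sup_{t,\;u,\;x\ne\tilde x}\frac{\mathrm{dist}\big(f(t,x,u)-f(t,\tilde x,u),\ \mathbb R(x-\tilde x)\big)}{|x-\tilde x|}.$$

Only the component orthogonal to $x-\tilde x$ is measured. Hence $\rho\le L$, and $\rho=0$ for scalar systems.

**Definition 2.** The *window* $x_{[t]}$ of a signal $x$ is the function on $\mathbb T$ that coincides with $x$ on $(t-T,t]$. A pair $(w,v)$ of functions on $\mathbb T$ is *admissible with cut $\tau$* if $(w,v)=(x_{[\tau]},u_{[\tau]})$ for a trajectory defined on $[\tau-T,\tau]$.

The phasors $X_k(t)$ are the Fourier coefficients of $x_{[t]}$. We write $X^N(t)=\Pi_Nx_{[t]}$, and $U(t)\in\ell^2$ for the sequence of all phasors of $u$. By Parseval's identity, $U$ is continuous. Along a trajectory, $X^N$ is of class $C^1$ and
$$\dot X_k(t)=\frac1T\big(x(t)-x(t-T)\big)e^{-j\omega kt}.\tag{2}$$
This is the identity behind the coincidence condition of [4]. An integration by parts turns it into
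$$\dot X^N(t)=\Pi_Nf(\cdot,x_{[t]},u_{[t]})-\mathcal NX^N(t).\tag{3}$$
The right side of (3) involves the whole window, hence all the phasors. The usual truncation replaces $x_{[t]}$ by its Fourier sum of order $N$. We ask for an identity instead.

**Definition 3.** System (1) *closes at order $N$* if there is a map $F:E_N\times\ell^2\to E_N$, called a *closure*, such that $Y=X^N$ satisfies
$$\dot Y=F(Y,U)-\mathcal NY\tag{4}$$
along every trajectory, at every time at which the windows are defined.

For a real piecewise continuous function $g$ on $\mathbb T$, let $S(g)$ be its number of sign changes. It is the supremum of the integers $2q$ such that $g$ is alternately positive and negative at $2q$ cyclically ordered points of continuity, and it is zero if there are no such points. We need two elementary lemmas. The second uses the classical test polynomial of the Sturm–Hurwitz theorem.

**Lemma 1.** Let $W\ge0$ be an integrable random variable with $\mathbb P(W<y)\le y/b$ for all $y>0$. Then $\mathbb E\log W\ge\log(b/e)$.

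*Proof.* $W$ stochastically dominates a uniform variable on $(0,b)$, whose logarithm has mean $\log b-1$. ∎

**Lemma 2.** If $S(g)\le2N$, there is a trigonometric polynomial $p$ of degree at most $N$ such that $|p|\le1$, $pg\ge0$ a.e., and
$$\frac1a\int_I\log|p|\,d\mu\ge2N\log(a/e)\tag{5}$$
for every measurable set $I$ with $a=\mu(I)>0$.

*Proof.* If $S(g)=0$, take $p=\pm1$. Otherwise let $S(g)=2q$ and choose $2q$ alternating points. Between two consecutive ones, some point $\theta_i$ separates the positive values of $g$ from the negative ones, since otherwise two more alternating points could be inserted. With a suitable sign,
$$p(\theta)=\pm\prod_{i=1}^{2q}\sin\frac{\omega(\theta-\theta_i)}2$$
has degree $q$ and satisfies $pg\ge0$ a.e. For $y\le1$, each factor has modulus less than $y$ on a set of measure $\frac2\pi\arcsin y\le y$. Apply Lemma 1 to each factor, with $\theta$ uniform on $I$ and $b=a$, and use $q\le N$. ∎

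## III. Rotation inequality and inverse truncated Fourier decomposition

Two windows taken at different times have different cuts, so their difference has two jumps. The next theorem shows that such a function is controlled by its low harmonics if its direction turns slowly enough between the jumps.

**Theorem 1 (Rotation inequality).** Let $0\le\rho<N\omega$. Let $z:\mathbb T\to\mathbb R^n$ be absolutely continuous on each of the two arcs delimited by two distinct points, with
$$|\dot z|\le L|z|,\qquad\mathrm{dist}(\dot z,\mathbb Rz)\le\rho|z|\quad a.e.\tag{6}$$
Then
$$\|z\|_1\le K\,|\Pi_Nz|,\tag{7}$$
where one can take
$$K=4e^{LT+1}(9N)^{2N}\delta^{-3/2},\qquad\delta=\frac{N-\rho/\omega}{N+1}.$$
In particular, $K$ depends neither on $n$ nor on the positions and sizes of the jumps.

*Proof.* By Grönwall's lemma, $|z(\theta)|\le e^{LT}|z(\tilde\theta)|$ for any two points of the same arc. On each arc, $z$ thus vanishes either everywhere or nowhere. Let $\gamma$ be a constant unit vector in the first case, and $\gamma=z/|z|$ in the second. By (6), $|\dot\gamma|\le\rho$ on both arcs. For an arc $I$, write $m_I=\int_I|z|\,d\mu$.

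*Step 1: many projections have few sign changes.* Let $c$ be a standard Gaussian vector in $\mathbb R^n$. If two unit vectors make an angle $\varphi$, their products with $c$ have opposite signs with probability $\varphi/\pi$.

Take a finite set of points in the two open arcs, meeting both. The angles between the values of $\gamma$ at cyclically consecutive points add up to at most $\rho T+2\pi$, where each jump accounts for at most $\pi$. The expected number of sign changes of $c\cdot\gamma$ on this set is therefore at most $\rho T/\pi+2$. Along an increasing sequence of such sets with dense union, these numbers increase almost surely to $S(c\cdot\gamma)$. Monotone convergence gives the Crofton-type bound
$$\mathbb E\,S(c\cdot\gamma)\le2\rho/\omega+2.$$
Since $S$ is even when it is finite, Markov's inequality shows that the event $\mathcal G=\{S(c\cdot\gamma)\le2N\}$ satisfies
$$\mathbb P(\mathcal G)\ge1-\frac{2\rho/\omega+2}{2N+2}=\delta>0.$$

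*Step 2: arcs that are not short.* Let $I$ be one of the arcs and $a=\mu(I)$. On $I$ we have $|z|\ge e^{-LT}m_I/a$. For $c\in\mathcal G$, let $p$ be given by Lemma 2 for $c\cdot\gamma$. As $p$ has degree at most $N$ and $\|p\|_2\le1$,
$$|\Pi_N(c\cdot z)|\ge\int_{\mathbb T}p\,(c\cdot z)\,d\mu=\int_{\mathbb T}|p|\,|c\cdot z|\,d\mu\ge\frac{e^{-LT}m_I}a\int_I|p|\,|c\cdot\gamma|\,d\mu.$$
Jensen's inequality and (5) then give, for all $c\in\mathcal G$,
$$|\Pi_N(c\cdot z)|\ge e^{-LT}m_I\Big(\frac ae\Big)^{2N}\exp\Big(\frac1a\int_I\log|c\cdot\gamma|\,d\mu\Big).\tag{8}$$

We take the expectation of (8) conditionally on $\mathcal G$. Since $\mathbb E|\Pi_N(c\cdot z)|^2=|\Pi_Nz|^2$, the left side has conditional expectation at most $\delta^{-1/2}|\Pi_Nz|$. For each $\theta$, the variable $c\cdot\gamma(\theta)$ is standard normal, so that $\mathbb P(|c\cdot\gamma(\theta)|<y\mid\mathcal G)\le y/\delta$. By Jensen's inequality, Fubini's theorem and Lemma 1, the last factor in (8) has conditional expectation at least $\delta/e$. As $3e<9$, we obtain
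$$m_I\le\frac K4\,|\Pi_Nz|\qquad\text{whenever }\mu(I)\ge\frac1{3N}.\tag{9}$$

*Step 3: a short arc.* The longer arc $I$ always satisfies the condition in (9). If the other arc $J$ does too, the proof is complete. Otherwise, on $J$, the vector $\gamma$ makes an angle at most $\rho T/(6N)<\pi/3$ with its value $\gamma_*$ at the midpoint. Hence
$$m_J\le2\gamma_*\cdot\int_Jz\,d\mu\le2\big(|\hat z_0|+m_I\big).\tag{10}$$
It follows that $\|z\|_1\le3m_I+2|\Pi_Nz|\le K|\Pi_Nz|$, because $K\ge8$. ∎

**Remark 1.** The norm $\|z\|_1$ cannot be replaced by $\|z\|_2$, the usual norm of harmonic models. The indicator function of an arc of measure $a$ satisfies (6), with $\|z\|_2=\sqrt a$ and $|\Pi_Nz|\le\sqrt{2N+1}\,a$.

The constant of Theorem 1 is valid down to the threshold, but it is large. Moderate constants are available at high frequency or with more harmonics, as proved in the Appendix.

**Proposition 1.** In Theorem 1, one can take

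1. $K=\sqrt3/(1-\tfrac32LT)$ if $LT<2/3$;
2. $K=10$ if $N\ge C(1+LT)$, where $C$ is an absolute constant.

From now on, $K$ is any constant for which Theorem 1 holds. We can now invert the truncated decomposition.

**Theorem 2 (Inversion).** Assume $N\omega>\rho$. Any two admissible pairs $(w,v)$ and $(\tilde w,\tilde v)$, whatever their cuts, satisfy
$$\|w-\tilde w\|_1\le K|\Pi_Nw-\Pi_N\tilde w|+K_u\|v-\tilde v\|_1,\tag{11}$$
with $K_u=(K+1)Te^{LT}L_u$. If they have the same cut, then also
$$\|w-\tilde w\|_\infty\le(1+LT)\|w-\tilde w\|_1+L_uT\|v-\tilde v\|_1.\tag{12}$$

*Proof.* Let $z=w-\tilde w$. Where $z\ne0$, write
$$f(\theta,w,v)-f(\theta,\tilde w,v)=\alpha z+r,\qquad\alpha\in\mathbb R,\quad r\cdot z=0,$$
and set $A=\alpha\,Id_n+(rz'-zr')/|z|^2$. Where $z=0$, set $A=0$. The matrix function $A$ is measurable, and $Az$ equals the difference above. The skew-symmetric part of $A$ has norm $|r|/|z|\le\rho$, and $\alpha^2+|r|^2/|z|^2\le L^2$. Therefore, for every $y\in\mathbb R^n$,
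$$|Ay|\le L|y|,\qquad\mathrm{dist}(Ay,\mathbb Ry)\le\rho|y|.$$

Away from the cuts, $\dot z=Az+g$ a.e., where $g=f(\cdot,\tilde w,v)-f(\cdot,\tilde w,\tilde v)$. Let $\tau$ be the cut of $w$, and let $\zeta$ solve $\dot\zeta=A\zeta+g$ on $(\tau-T,\tau]$ with zero initial value. Then
$$\|\zeta\|_\infty\le Te^{LT}L_u\|v-\tilde v\|_1.$$
The function $z-\zeta$ satisfies (6) and can jump only at the two cuts. Theorem 1 applies to it, with an arbitrary second point if the cuts coincide. This gives $\|z\|_1\le K|\Pi_Nz|+(K+1)\|\zeta\|_\infty$, which is (11).

If the cuts coincide, $z$ is absolutely continuous on $(\tau-T,\tau]$. Hence $\|z\|_\infty\le\|z\|_1+T\|\dot z\|_1$, and (12) follows. ∎

By (11), every phasor $X_k(t)$ is a Lipschitz function of $(X^N(t),U(t))$ that does not depend on $t$. By (12), the value $x(t)$ is determined by $(t,X^N(t),U(t))$, with Lipschitz dependence on the last two arguments. This is a finite-order counterpart of the causal reconstruction formula of [4].

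## IV. Harmonic modeling of finite order

### A. General case

**Theorem 3 (Exact model).** Under Assumption 1, if $N\omega>\rho$, system (1) closes at order $N$ with a globally Lipschitz closure $F$. Conversely, let $(x,u)$ be a trajectory on $[t_0-T,t_1]$. Then the solution of (4) with $Y(t_0)=X^N(t_0)$ is unique and equals $X^N$ on $[t_0,t_1]$.

*Proof.* For an admissible pair $(w,v)$, let $\hat v\in\ell^2$ be the sequence of Fourier coefficients of $v$, and set
$$F(\Pi_Nw,\hat v)=\Pi_Nf(\cdot,w,v).\tag{13}$$
Consider two admissible pairs, with data $(Y,U)$ and $(\tilde Y,\tilde U)$. We have $\|v-\tilde v\|_1\le\|U-\tilde U\|_{\ell^2}$. By (11), the two right sides of (13) differ by at most
$$\sqrt{2N+1}\,\Big(LK|Y-\tilde Y|+(LK_u+L_u)\|U-\tilde U\|_{\ell^2}\Big).$$
Thus $F$ is well defined and Lipschitz on a subset of $E_N\times\ell^2$. Kirszbraun's theorem [19, Ch. 1] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. With such an extension, (3) becomes (4). Since $F$ is Lipschitz and $U$ is continuous, solutions of (4) are unique, which proves the converse. ∎

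In particular, order one is sufficient for every scalar system and for every system with $L<\omega$.

**Remark 2.** Sometimes the closure has a closed form. Let $T=2\pi$ and
$$\dot y=-y,\qquad\dot q=-q+\tfrac12y\cos t,$$
so that $\rho=1/2$. Denote the phasors by $\langle y\rangle_k$ and $\langle q\rangle_k$. The equation for $\langle q\rangle_1$ contains $\langle y\rangle_2$, which the usual first-order truncation sets to zero. By (2) and (3), $(1+jk)\langle y\rangle_k=\langle y\rangle_0e^{-jkt}$. Eliminating $t$ gives
$$\langle y\rangle_2=\frac{(1+j)^2}{1+2j}\,\frac{\langle y\rangle_1^2}{\langle y\rangle_0}.$$
Extended by zero at the origin, this expression is Lipschitz on the cone $|\langle y\rangle_0|=\sqrt2\,|\langle y\rangle_1|$, which contains the phasors of all trajectories.

### B. Necessary and sufficient condition on the order

Particular systems, such as linear time-invariant ones, close at every order. The next theorem shows that no condition on the rotation rate can do better than Theorem 3, even if $F$ is allowed to be arbitrarily irregular.

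**Theorem 4 (Truncation order).** Let $\Omega>0$ and $N\ge0$. The following are equivalent:

1. $N\omega\ge\Omega$;
2. every system satisfying Assumption 1 with $\rho<\Omega$ has a Lipschitz closure of order $N$;
3. every system satisfying Assumption 1 with $\rho<\Omega$ closes at order $N$.

If $N\omega<\Omega$, there is a counterexample that is LTP, has smooth coefficients and no input, and has dimension at most two.

*Proof.* Item 1 implies item 2 by Theorem 3, and item 2 implies item 3. Assume now that $N\omega<\Omega$.

*Case $N=0$.* The system $\dot x=(1+\cos\omega t)x$ has $\rho=0$. Suppose that it has a closure $F$, and let $x$ be a positive solution. For each fixed $t$, the solution $x/X_0(t)$ has mean value one at time $t$. Thus $\dot X_0=F(1)X_0$, and $X_0$ is an exponential. By (2), $\dot X_0=(1-e^{-T})x/T$, so $x$ is an exponential too. This is false.

*Case $N\ge1$.* Choose $\nu\in(N\omega,\Omega)$ with $\nu\notin\omega\mathbb Z$, and $b$ with $2N\pi/\nu<b<T$. Let $R(\varphi)$ be the plane rotation of angle $\varphi$ and $\eta=(1,0)'$. Define
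$$\gamma(\theta)=\begin{cases}R(\nu\theta)\eta,&0<\theta<b,\\-R(\nu(\theta-b))\eta,&b<\theta<T.\end{cases}$$
We claim that there is a smooth positive function $r$ on $\mathbb T$ such that
$$\Pi_N(r\gamma)=0.\tag{14}$$

The vectors $\Pi_N(r\gamma)$, with $r$ smooth and positive, form a convex subset of $E_N$. If this set does not contain zero, some nonzero linear form is nonnegative on it. There is then a nonzero $\mathbb R^2$-valued trigonometric polynomial $p$ of degree at most $N$ with $\int r\,p\cdot\gamma\,d\mu\ge0$ for all such $r$. Hence $p\cdot\gamma\ge0$ on both open arcs.

For small $s>0$, consider the nodes $\theta_i=s+i\pi/\nu$ for $0\le i\le2N$, and $\theta_{2N+1}=b+s$. They satisfy $\gamma(\theta_i)=(-1)^iR(\nu s)\eta$. The scalar polynomial $q_s=p\cdot R(\nu s)\eta$ therefore satisfies $(-1)^iq_s(\theta_i)\ge0$ at all $2N+2$ nodes.

By a dimension count, a nontrivial relation $\sum_i\lambda_iq(\theta_i)=0$ holds for all trigonometric polynomials $q$ of degree at most $N$. Test it on a polynomial whose zeros are exactly the nodes other than two neighboring ones. This shows that the $\lambda_i$ are nonzero and alternate in sign. Consequently $q_s$ vanishes at all nodes, so $q_s=0$. Using two values of $s$ gives $p=0$. This contradiction proves (14).

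Consider now the LTP system
$$\dot x=\Big(\frac{\dot r(t)}{r(t)}Id_2+\nu R(\pi/2)\Big)x,$$
whose rotation rate is $\nu$. Take the solutions $x(t)=r(t)R(\nu t)c$ and $\tilde x(t)=r(t)R(\nu t)\tilde c$, where
$$c-\tilde c=\eta,\qquad c-R(-\nu T)\tilde c=-R(-\nu b)\eta.$$
These equations are solvable because $R(-\nu T)-Id_2$ is invertible. They give $x_{[T]}-\tilde x_{[b]}=r\gamma$ a.e., and thus $X^N(T)=\tilde X^N(b)$.

If the system closed at order $N$, the derivatives of these two phasor vectors would agree as well. Let $d=x(T)-x(0)$ and $\tilde d=\tilde x(b)-\tilde x(b-T)$. Equation (2) with $k=0,1$ would give $d=\tilde d=\tilde de^{-j\omega b}$, so $d=\tilde d=0$. As $\nu\notin\omega\mathbb Z$, this forces $c=\tilde c=0$, contrary to $c-\tilde c=\eta$. ∎

### C. Regularity of the closure

The closure in Remark 2 is nonlinear and has a conical singularity, although the system is linear. Raising the order does not remove this feature.

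**Theorem 5 (No differentiable closure).** Suppose that (1) has no input, $D=\mathbb R^n$, and $f$ is $C^1$ in $x$. Let $x^e$ be a $T$-periodic solution and $A(t)=\partial_xf(t,x^e(t))$. Assume that $x^e$ is nondegenerate, that is, $1$ is not a Floquet multiplier of $\dot\xi=A(t)\xi$. If a closure of some order $N$ is differentiable at $Y^e=\Pi_Nx^e$, then $A$ is constant a.e.

*Proof.* Let $B$ be the derivative at $Y^e$ of the map $Y\mapsto F(Y)-\mathcal NY$, which vanishes at $Y^e$. Denote by $B_{kl}$ the blocks of the complexification of $B$.

For every solution $\xi$ of $\dot\xi=A(t)\xi$, system (1) has solutions $x^e+\varepsilon\xi+o(\varepsilon)$, with a remainder that is uniform on compact intervals. Insert them in (2) and (4), divide by $\varepsilon$, and let $\varepsilon\to0$. The vector $\Xi(t)=\Pi_N\xi_{[t]}$ then satisfies $\dot\Xi=B\Xi$, and hence $\ddot\Xi=B\dot\Xi$.

By (2), $\dot\Xi_k(t)=d(t)e^{-j\omega kt}$, where $d(t)=(\xi(t)-\xi(t-T))/T$ also solves $\dot d=A(t)d$. As $1$ is not a multiplier, every solution $d$ arises in this way. Applying $\ddot\Xi=B\dot\Xi$ to a basis of solutions gives
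$$A(t)-j\omega k\,Id_n=\sum_{|l|\le N}B_{kl}e^{j\omega(k-l)t}\quad a.e.,\qquad|k|\le N.$$
Taking $k=N$ shows that $A$ has no negative harmonic. Taking $k=-N$ shows that it has no positive harmonic. ∎

Thus an LTP system $\dot x=A(t)x$, with $A$ bounded and no multiplier equal to one, has a linear closure if and only if $A$ is constant a.e. Otherwise, no modification of the truncated harmonic matrix is exact at any order.

### D. Switched systems case

Model (4) has finitely many states, but its input is an infinite sequence. For switched systems, the input can be reduced too.

**Assumption 2.** $D_u=\{-1,1\}^m$, and each component of $u$ is piecewise constant with at most $2M$ commutations in any open interval of length $T$.

Pulse-width modulation (PWM) with at most two commutations in each carrier period $[iT,(i+1)T)$ satisfies this assumption with $M=2$, however the duty cycle varies. We write $U^M(t)=\Pi_Mu_{[t]}$.

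**Theorem 6 (Exact averaged model).** Assume $N\omega>\rho$. Along all trajectories satisfying Assumption 2,
$$\dot X^N=F_s(X^N,U^M)-\mathcal NX^N,\tag{15}$$
for a map $F_s$ that does not depend on the trajectory. This map is globally Lipschitz in its first argument, and Hölder continuous with exponent $1/(4M+2)$ on the set of possible values of $U^M$.

*Proof.* The argument is a quantitative form of the uniqueness argument in the Markov moment problem [20]. Let $s$ and $\tilde s$ be two windows of a component of the input. Each has at most $2M+1$ discontinuities on $\mathbb T$. This number is even, so $S(s)\le2M$. Let $p$ be given by Lemma 2 for $s$, with $M$ in place of $N$. If $I=\{s\ne\tilde s\}$ has measure $a>0$, Jensen's inequality and (5) give
$$|\Pi_M(s-\tilde s)|\ge\int_{\mathbb T}p\,(s-\tilde s)\,d\mu=2\int_I|p|\,d\mu\ge2e^{-2M}a^{2M+1}.$$
Since $\|s-\tilde s\|_2=2\sqrt a$, we have $U=\mathcal R(U^M)$ for an $\ell^2$-valued map $\mathcal R$ that is Hölder continuous with exponent $1/(4M+2)$. Take $F_s(Y,V)=F(Y,\mathcal R(V))$, with $F$ from Theorem 3. ∎

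The commutations may be generated by a discontinuous feedback. In that case, the retained phasors are a state of the closed loop in the following sense.

**Corollary 1.** Assume $N\omega>\rho$, and let $u=\sigma(t,x)$ with $\sigma$ $T$-periodic in $t$. Suppose that the closed-loop trajectories exist for all future times, are unique in forward time and satisfy Assumption 2. If two of them satisfy
$$(X^N,U^M)(t)=(\tilde X^N,\tilde U^M)(\tilde t),$$
then the same equality holds at times $t+h$ and $\tilde t+h$, for all $h\ge0$.

*Proof.* By the proof of Theorem 6 and by (11), the two trajectories have the same windows. Suppose that the common state window has a jump. Its position gives $t=\tilde t$ modulo $T$, and its left limit gives $x(t)=\tilde x(\tilde t)$. The claim then follows from uniqueness.

If there is no jump, then $x(t)=x(t-T)$ and $\tilde x(\tilde t)=\tilde x(\tilde t-T)$. By uniqueness, the trajectories are $T$-periodic from $t-T$ and $\tilde t-T$ on, so their phasors remain constant. ∎

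## V. Stability analysis based on the finite-order model

In this section, (1) has no input and $D=\mathbb R^n$. This covers a closed loop that is globally Lipschitz, $\rho$ being then its own rotation rate. We assume $N\omega>\rho$.

The phasors of all solutions, at all times, fill only a subset $\Sigma$ of $E_N$. Outside $\Sigma$, an arbitrary extension of the closure could create equilibria or instabilities that the system does not have. We now exclude this.

Let $G(Y)=F(Y)-\mathcal NY$, with $F$ from Theorem 3. Denote its Lipschitz constant by $\Lambda$ and its flow by $\phi_t$. By uniqueness, $\phi_t(X^N(\tau))=X^N(\tau+t)$ for all real $t$ and $\tau$, so $\Sigma$ is invariant. By Theorem 2 and Grönwall's lemma, any two solutions satisfy
$$\frac{|x(t)-\tilde x(t)|}{K(1+LT)}\le|X^N(t)-\tilde X^N(t)|\le e^{LT}|x(t)-\tilde x(t)|.\tag{16}$$
The map $(\tau,x(\tau))\mapsto X^N(\tau)$ is continuous on $\mathbb T\times\mathbb R^n$, and it is proper by (16). Its image $\Sigma$ is therefore closed.

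Let $P(Y)$ be the set of points of $\Sigma$ nearest to $Y$. For a chosen rate $\lambda>0$, consider the corrected model
$$\dot Y\in G(Y)-\kappa\big(Y-P(Y)\big),\qquad\kappa=3\Lambda+\lambda.\tag{17}$$
It coincides with (4) on $\Sigma$, and it is multivalued only where the nearest point is not unique. Its solutions are the locally absolutely continuous functions satisfying (17) a.e., without convexification. Stability properties of (17) refer to all of its solutions.

**Theorem 7 (No spurious dynamics).** Under the assumptions of this section:

1. Model (17) has a solution from every point of $E_N$, and all maximal solutions are defined on $[0,\infty)$.
2. For each solution $Y$, there are a solution $x$ of (1) and $\tau\in[0,T)$ such that
$$|Y(t)-X^N(t+\tau)|\le3e^{-\lambda t}\,\mathrm{dist}(Y(0),\Sigma),\qquad t\ge0.\tag{18}$$
3. The map $x^e\mapsto Y^e=\Pi_Nx^e$ is a bijection from the $T$-periodic solutions of (1) onto the constant solutions of (17).
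4. $x^e$ is stable, asymptotically stable or exponentially stable if and only if $Y^e$ has the same property for (17) in $E_N$. This also holds for global asymptotic and global exponential stability.

*Proof.* For item 1, we use a theorem of Ancona and Colombo [21], which extends [22]. It gives local solutions of $\dot Y\in g(Y)+Q(Y)$ when $g$ is continuous and $Q$ is upper semicontinuous, with nonempty compact values contained in the subdifferential of a finite convex function. Here $g(Y)=G(Y)-\kappa Y$ and $Q=\kappa P$. The map $P$ is upper semicontinuous with nonempty compact values. Moreover, $P(Y)\subset\partial V(Y)$ for
$$V(Y)=\max_{Z\in\Sigma}\Big(\langle Y,Z\rangle-\tfrac12|Z|^2\Big).$$
The right side of (17) has linear growth, so solutions extend to $[0,\infty)$.

For item 2, let $\Delta(t)=\mathrm{dist}(Y(t),\Sigma)$. For almost every $t$, we have $\dot Y=G(Y)-\kappa(Y-Z)$ with some $Z\in P(Y(t))$. Then
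$$Y(t+h)-\phi_h(Z)=(1-\kappa h)(Y(t)-Z)+h\big(G(Y(t))-G(Z)\big)+o(h).$$
Since $\phi_h(Z)\in\Sigma$, we get $\dot\Delta\le(\Lambda-\kappa)\Delta$ a.e., and so $\Delta(t)\le e^{-(2\Lambda+\lambda)t}\Delta(0)$.

We conclude by the usual asymptotic phase argument. Set $W(t)=\phi_{-t}(Y(t))$. The map $\phi_{-t}$ has Lipschitz constant at most $e^{\Lambda t}$, and $|\dot Y-G(Y)|=\kappa\Delta$. Hence
$$|\dot W(t)|\le\kappa e^{\Lambda t}\Delta(t)\le\kappa e^{-(\Lambda+\lambda)t}\Delta(0)\quad a.e.$$
As $\kappa\le3(\Lambda+\lambda)$, the function $W$ has a limit $W_\infty$ with
$$|W(t)-W_\infty|\le3e^{-(\Lambda+\lambda)t}\Delta(0).$$
This limit lies in $\Sigma$, because $\mathrm{dist}(W(t),\Sigma)\le e^{\Lambda t}\Delta(t)\to0$. Writing $W_\infty=X^N(\tau)$ and applying $\phi_t$ gives (18).

For item 3, a $T$-periodic solution has constant phasors, and the map is injective by (16). Conversely, a constant solution lies in $\Sigma$ because $\Delta$ decays. It is thus a point $X^N(\tau)$ at which $G$ vanishes. By (2), $x(\tau)=x(\tau-T)$, so $x$ is $T$-periodic.

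For item 4, each function $X^N(\cdot+\tau)$ solves (17). By (16), each listed property therefore passes from $Y^e$ to $x^e$. Conversely, let $Y$ solve (17), and let $x$ be given by item 2. Since $\Delta(0)\le|Y(0)-Y^e|$, inequalities (16) and (18) give
$$|x(\tau)-x^e(\tau)|\le4K(1+LT)\,|Y(0)-Y^e|,$$
$$|Y(t)-Y^e|\le e^{LT}|x(t+\tau)-x^e(t+\tau)|+3e^{-\lambda t}|Y(0)-Y^e|.$$
We also have $|x(0)-x^e(0)|\le e^{LT}|x(\tau)-x^e(\tau)|$. These three estimates transfer each listed property from $x^e$ to $Y^e$. ∎

The loss of stability at all orders reported in [9] is thus specific to the usual truncation. For an LTP system with bounded coefficients, it never occurs in (17) once $N\omega>\rho$.

## VI. Application to a single-phase rectifier bridge

We consider the bridge studied in [4]. It has inductance $L_0=1$ mH, capacitance $C_0=4$ mF, series resistance $1$ mΩ and load $10$ Ω. In the energy coordinates $x=(\sqrt{L_0}\,i,\ \sqrt{C_0}\,v_{dc})'$, its equations are
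$$\dot x=\begin{bmatrix}-1&-500s\\500s&-25\end{bmatrix}x+\begin{bmatrix}v_{in}(t)/\sqrt{L_0}\\0\end{bmatrix},\qquad|s|\le1.$$
Every ball centered at zero with radius at least $\sup|v_{in}|/\sqrt{L_0}$ is forward invariant. Assumption 1 holds on each such ball with $L=525$. A difference of trajectories with direction $(\cos\varphi,\sin\varphi)'$ turns at the rate $500s-12\sin2\varphi$. Hence $\rho=512$ rad/s, whatever the radius.

### A. Model at the line frequency

For a 50 Hz source, $\rho/\omega\approx1.63$, and Theorem 3 applies with $N=2$. The bridge thus has an exact harmonic model with ten real states, driven by the phasors of $s$. This model is valid for every measurable control with $|s|\le1$, including saturated feedback laws. For comparison, the design in [4] uses an approximate model of order five, selected by simulation.

### B. Model at the switching frequency

Suppose now that $v_{in}$ is constant and that $s\in\{-1,1\}$ is a 10 kHz PWM signal. Taking $T=10^{-4}$ s gives $LT=0.0525$. Theorem 6 applies with $N=1$ and $M=2$, and Proposition 1 gives $K<1.9$. The converter then has an exact time-invariant averaged model with six real states and five real inputs, for arbitrary variations of the duty cycle.

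### C. Evaluation of the closure

For a given input window, a state window is specified by its cut $\tau$ and its initial value $\xi\in\mathbb R^2$. It depends affinely on $\xi$. Solving $\Pi_Nw=Y$ therefore reduces to a linear least-squares problem in $\xi$ and a scalar search in $\tau$, after which $F$ is given by (13). If $Y$ comes from a trajectory and the fit has residual $\varepsilon$, inequality (11) bounds the error on $F$ by $\sqrt{2N+1}\,LK\varepsilon$.

## VII. Conclusion

A Lipschitz periodic system has an exact time-invariant model in its state phasors of order at most $N$ as soon as $N\omega$ exceeds its rotation rate (Theorem 3). The threshold is sharp over this class (Theorem 4), and the closure cannot in general be differentiable (Theorem 5). For two-level inputs with a bounded number of commutations per period, both the state and the input of the model are finite-dimensional (Theorem 6). For globally Lipschitz systems without input, the corrected model has no spurious equilibrium or instability (Theorem 7).

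These results are structural. Evaluating the closure generally requires integrating the system over one period, and no gain in simulation time is claimed. The input phasors also remain subject to the coincidence condition of [4]. Efficient approximations of the closure, their use in control synthesis, and the extension to variable frequency are open questions.

## Appendix: Proof of Proposition 1

*Item 1.* A translation does not change $|\Pi_Nz|$, so we may center one arc $J$ at zero. Let $a=\mu(J)$, and let $I$ be the other arc. Set $b_I=\int_Iz\,d\mu$ and $b_J=\int_Jz\,d\mu$. Let $r$ be obtained from $z$ by subtracting its mean value on each arc. The $L^1$ Poincaré inequality on an interval gives $\|r\|_1\le\frac12LT\|z\|_1$.

A direct computation yields
$$b_I+b_J=\hat z_0,\qquad\beta b_J-\alpha b_I=\hat z_1-\hat r_1,$$
where $\alpha=\frac{\sin\pi a}{\pi(1-a)}$ and $\beta=\frac{\sin\pi a}{\pi a}$. These numbers are positive, and $\alpha+\beta=\frac{\sin\pi a}{\pi a(1-a)}\ge1$. Solving for $b_I$ and $b_J$ gives
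$$|b_I|+|b_J|\le|\hat z_0|+2|\hat z_1|+2\|r\|_1.$$
Therefore
$$\|z\|_1\le|b_I|+|b_J|+\|r\|_1\le\sqrt3\,|\Pi_1z|+\tfrac32LT\|z\|_1,$$
which proves item 1, since $N\ge1$.

*Item 2.* Rescale time so that $T=1$, and set $h=1/(60(1+L))$. The Jackson kernel [23, Ch. 7] is a nonnegative trigonometric polynomial $\Phi$ of degree at most $N$ and mean one, such that $\int_{-1/2}^{1/2}|s|\Phi(s)\,ds\le C_1/N$ for an absolute constant $C_1$. If $N\ge3600\,C_1(1+L)$, the mass of $\Phi$ outside $[-h,h]$ is at most $1/60$.

Let $O$ be the set of points at distance more than $h$ from both ends of the arcs. For $\theta\in O$ and $|s|\le h$, we have
$$|z(\theta-s)-z(\theta)|\le(e^{Lh}-1)|z(\theta)|\le|z(\theta)|/30.$$
The tail of $\Phi$ contributes at most $\|z\|_1/30$, so $\int_O|\Phi*z-z|\le\|z\|_1/15$. Since $\|\Phi*z\|_1\le\|\Phi*z\|_2\le|\Pi_Nz|$,
$$\int_O|z|\le|\Pi_Nz|+\tfrac1{15}\|z\|_1.$$

Call an arc $I$ long if $\mu(I)\ge1/(2(1+L))$. At least one arc is long. On a long arc,
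$$\sup_I|z|\le(1/\mu(I)+L)\,m_I\le3(1+L)\,m_I,$$
so $I\setminus O$ carries a mass at most $m_I/10$. The total mass $m_*$ of the long arcs thus satisfies $m_*\le|\Pi_Nz|+\|z\|_1/6$.

On an arc that is not long, the direction of $z$ stays within an angle $1/4$ of its midpoint value, so (10) applies. In all cases,
$$\|z\|_1\le3m_*+2|\Pi_Nz|\le5|\Pi_Nz|+\tfrac12\|z\|_1,$$
which proves item 2. ∎
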